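# THE SIZE OF THE EFFICIENT OUTCOME SET IN MULTIPLE OBJECTIVE LINEAR PROGRAMS: THE CASE OF FEW CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program with $p$ objectives, $n$ nonnegative variables, $m$ independent equations and a compact feasible set. We study the largest possible number of efficient extreme points of its outcome set. If $p\to\infty$ and $p=o(n)$, this number equals, up to a factor $2^{o(n)}$, the largest number of Nash equilibria of a nondegenerate $m\times(n-m)$ bimatrix game. For every $\varepsilon>0$ and all large $n$, a fixed number of objectives already comes within a factor $2^{\varepsilon n}$ of that maximum. We also construct problems with four objectives and $\Omega(1.488^n)$ efficient extreme outcomes, exponentially more than the classical $2^{n/2}$. The exact growth rate for games remains unknown, as do the rates for two and three objectives.

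*Key words.* Multiple objective linear programming, efficient outcome set, projections of polytopes, bimatrix games, games of fixed rank.

## 1. Introduction

The solution of a multiple objective linear program can be described in the space of its $n$ decision variables or in the space of its $p$ criterion values. Dauer and Liu [5], Benson [4] and others have argued for the second description. Since $p$ is usually far smaller than $n$, they expect the efficient outcome set to be far smaller than the efficient decision set. For $p=2$, Benson's algorithm OUTSET [4] generates the efficient outcome set by solving at most $4+2E$ linear programs, where $E$ is the number of its edges. The value of such a guarantee depends on a question that [4] leaves open: how large can the efficient outcome set be when there are few criteria?

The examples of Murty [11] and Goldfarb [6] give on the order of $2^{n/2}$ efficient extreme outcomes with two criteria. The later theory of deformed products and their projections [3, 7, 13, 16] has not, to our knowledge, increased the base $\sqrt2$ for any fixed $p$. From above, the Upper Bound Theorem [10] allows $\varphi^{n+o(n)}$ extreme points, where $\varphi=1.618\ldots$ is the golden ratio; see [15] for refinements in the plane. Efficient decision sets attain that bound.

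We identify the answer with an extremal quantity from game theory, the maximum number of Nash equilibria of a nondegenerate bimatrix game. Quint and Shubik [12] conjectured that this number is $2^\ell-1$ for $\ell\times\ell$ games. Von Stengel [14] refuted the conjecture with $(1+\sqrt2)^{\ell-o(\ell)}$ equilibria, and Keiding [9] derived an upper bound from [10]. Kannan and Theobald [8] asked how the maximum changes when the sum of the two payoff matrices has restricted rank. Games of rank one are known to be related to parametric linear programs, and they can have $2^\ell-1$ equilibria [1].

There are three main results.

First, for each fixed $p$, the largest efficient outcome sets and the largest equilibrium sets of games of rank at most $p-1$ agree in size up to a polynomial factor.

Second, as the permitted rank grows, however slowly, these games reach the full exponential growth rate of arbitrary games. This determines the worst case for outcome sets when $p\to\infty$ and $p=o(n)$. That worst case lies between $1.553^n$ and $1.612^n$ for large $n$. It is exponentially larger than the classical examples and exponentially smaller than the worst case for decision sets.

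Third, four criteria suffice to exceed the base $\sqrt2$. The same construction shows that the Quint–Shubik bound fails by an exponential factor for games of rank three.

Section 2 introduces a common language for programs and games. The results are stated in Section 3, and the general theorems are proved in Section 4. Section 5 contains the construction for four criteria, and Section 6 lists what remains open.

## 2. Notation and preliminaries

Let $A$ be a real $m\times n$ matrix of rank $m$, where $1\le m<n$. Assume that
$$X=\{x\in\mathbf R^n\mid Ax=d,\ x\ge0\}$$
is nonempty and compact. For a $p\times n$ matrix $C$ with $p\ge2$, consider the problem
$$\text{(MX)}\qquad \text{VMAX}:\ Cx,\quad\text{s.t. } x\in X.$$
Its *outcome set* is $Y=CX$. A point $y\in Y$ is *efficient* if no other $y'\in Y$ satisfies $y'\ge y$. Let $V_p(m,n)$ be the largest number of efficient extreme points of $Y$ over all such problems, and put $V_p(n)=\max_mV_p(m,n)$.

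An $a\times b$ bimatrix game is a pair $(G,H)$ of $a\times b$ payoff matrices. Its *rank* is the rank of $G+H$. It is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support. This condition holds for generic $G$ and generic $H$. Let $N(a,b)$ be the largest number of Nash equilibria of a nondegenerate $a\times b$ game. Let $N_r(a,b)$ be the same maximum over games of rank at most $r$. Both functions are symmetric in $a$ and $b$, and both are at least $1$.

We write $\mathbf 1$ for a vector of ones and $x_I$ for the restriction of $x$ to an index set $I$.

**Definition 2.1.** Let $a,b\ge1$. An *$(a,b)$-pair* consists of subspaces $L,M\subseteq\mathbf R^{a+b}$ of dimensions $a+1$ and $b+1$. Its *rank* is the rank of the bilinear form $\langle x,s\rangle$ on $L\times M$. A set $I$ of $a$ indices is *complementary* if both of the following hold.

(a) The vectors of $L$ that vanish on $I$ form a line, spanned by a vector $x(I)$ that is positive off $I$.

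(b) The vectors of $M$ that vanish off $I$ form a line, spanned by a vector $s(I)$ that is positive on $I$.

Let $K_p(a,b)$ be the largest number of complementary sets of an $(a,b)$-pair of rank at most $p+1$.

A complementary set remains complementary under small perturbations of $L$ and $M$. The next result is the usual polyhedral description of equilibria [14], with the rank taken into account.

**Proposition 2.1.** *For $p\ge2$, $K_p(a,b)=N_{p-1}(a,b)+1$.*

*Proof.* To a game $(G,H)$ associate the pair
$$L=\{(u,\ t\mathbf 1-H^\top u)\mid u\in\mathbf R^a,\ t\in\mathbf R\},\qquad M=\{(\tau\mathbf 1-Gv,\ v)\mid v\in\mathbf R^b,\ \tau\in\mathbf R\}.\tag{1}$$
Its bilinear form is
$$\tau\,\mathbf 1^\top u+t\,\mathbf 1^\top v-u^\top(G+H)v,\tag{2}$$
which has rank at most $\operatorname{rank}(G+H)+2$. The set $I_0=\{1,\dots,a\}$ is complementary. For any other complementary set $I$, the vectors $x(I)$ and $s(I)$ have $u\ne0$ and $v\ne0$. Normalizing $u$ and $v$ then gives an equilibrium.

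Suppose that the game is nondegenerate. Then a nonzero nonnegative vector has at most $a$ zeros if it lies in $L$, and at most $b$ zeros if it lies in $M$. An equilibrium gives such vectors $x\in L$ and $s\in M$ with disjoint supports. Their zero sets are therefore a set $I$ of size $a$ and its complement. The spaces in Definition 2.1 are lines, since otherwise moving inside one of them would produce a nonzero nonnegative vector with a further zero. Thus the equilibria correspond bijectively to the complementary sets other than $I_0$. This proves $K_p\ge N_{p-1}+1$.

Conversely, take a pair of rank at most $p+1$ that attains $K_p(a,b)$, and relabel one of its complementary sets as $I_0$. Multiplying a coordinate by $\delta>0$ in $L$ and by $1/\delta$ in $M$ preserves the form and the complementary sets. We may therefore assume that $x(I_0)$ and $s(I_0)$ are $0/1$ vectors. The pair then has the form (1).

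Adding $\mathbf 1\beta^\top$ to $G$ and $\alpha\mathbf 1^\top$ to $H$ does not change $L$ or $M$. So we may also assume that the first row and first column of $G+H$ vanish. Use $\mathbf 1^\top u$ and $\mathbf 1^\top v$ as coordinates in place of $u_1$ and $v_1$. The three terms of (2) then involve disjoint sets of variables, so (2) has rank exactly $\operatorname{rank}(G+H)+2$. Hence the game has rank at most $p-1$.

Finally, replace $(G,H)$ by $(G+E,H-E)$ with $E$ small and generic. The game becomes nondegenerate, keeps its rank and loses no complementary set. □

**Proposition 2.2.** (a) *For $r\ge1$, $N_r(a,b)$ is nondecreasing in $r$, $a$ and $b$.*

(b) *(Keiding [9].) If $n=a+b$ and $k=\lfloor\min(a,b)/2\rfloor$, then*
$$N(a,b)+1\le2\binom{n-k}{k}\le2\,(27/4)^{n/4}.$$

*Proof.* (a) Monotonicity in $r$ is clear. Append to $G$ a row whose entries are smaller than all entries of $G$, and append its negative to $H$. The rank of the game is unchanged. Each complementary set of (1), together with the new index, is complementary for the new game. Now apply Proposition 2.1 and symmetry.

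(b) The normalized vectors $x(I)$ are distinct vertices of $\{x\in L\mid x\ge0,\ \mathbf 1^\top x=1\}$. This polytope has dimension $a$ and at most $n$ facets. The same holds for $M$, with dimension $b$. By [10], a $q$-dimensional polytope with at most $n$ facets has at most $2\binom{n-\lfloor q/2\rfloor}{\lfloor q/2\rfloor}$ vertices, which gives the first inequality. The second follows from $k\le n/4$ and
$$\binom{n-k}{k}\le2^k(3/2)^{n-k}=(3/2)^n(4/3)^k.\qquad\square$$

## 3. The size of the efficient outcome set

The first theorem compares programs and games for each number of criteria.

**Theorem 3.1.** *For $p\ge2$ and $1\le m<n$,*
$$V_p(m,n)\ge N_{p-1}(m,n-m).$$
*If also $p\le n/2$, then*
$$V_p(m,n)\le\binom n{p-1}\bigl(N_{p-1}(m,n-m)+1\bigr).$$

The second shows that the equilibrium count of any game can be raised to an arbitrary power while the rank stays bounded.

**Theorem 3.2.** *For all $a,b,k\ge1$,*
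$$N_a(ka,kb)+1\ge\bigl(N(a,b)+1\bigr)^k.$$

Together they give the main result.

**Theorem 3.3.** *For every $\varepsilon>0$ there are $p$ and $n_0$ such that, for all $n\ge n_0$ and $1\le m<n$,*
$$V_p(m,n)\ \ge\ N_{p-1}(m,n-m)\ \ge\ 2^{-\varepsilon n}N(m,n-m).\tag{3}$$
*If $p=p(n)\to\infty$ and $p=o(n)$, then, uniformly in $m$,*
$$\log V_p(m,n)=\log N(m,n-m)+o(n).\tag{4}$$

The proof of Theorem 3.3 gives no value of $p$ in terms of $\varepsilon$. A separate construction supplies numerical bounds. For even $p$, let $\Gamma_p$ be the tree obtained from the path $0,1,\dots,p+1$ by attaching one leaf to each of the vertices $1,\dots,p$. Let $\lambda_p$ be the largest eigenvalue of its adjacency matrix.

**Theorem 3.4.** (a) *For each even $p\ge2$ there is $c_p>0$ such that, for all $\ell\ge1$ and $n\ge2$,*
$$N_{p-1}(\ell,\ell)\ge c_p\lambda_p^{\ell},\qquad V_p(n)\ge c_p\lambda_p^{n/2}.$$
*Here $\lambda_4=2.2143\ldots$ is the largest root of $\lambda^3=4\lambda+2$, and $\lambda_p\ge1+\sqrt2-O(p^{-2})$. In particular, $V_4(n)=\Omega(1.488^n)$.*

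(b) *For $a,b\ge1$,*
$$N(2a,2b)+1\ge\sum_j2^j\binom aj\binom bj.$$

Part (b) is the count underlying von Stengel's examples [14]. We include it because it follows from the same lemma as part (a).

**Corollary 3.1.** *The limit $\nu=\lim_{n\to\infty}\max_{a+b=n}N(a,b)^{1/n}$ exists, and*
$$1.553<\sqrt{1+\sqrt2}\le\nu\le(27/4)^{1/4}<1.612.$$
*For $2\le p\le n/2$, we have $V_p(n)\le\binom n{p-1}\nu^n$. For each $0<\varepsilon<1$, some fixed $p$ satisfies $V_p(n)\ge(\nu-\varepsilon)^n$ for all large $n$.*

*Proof.* Put $\nu=\sup_{a,b}(N(a,b)+1)^{1/(a+b)}$. Theorem 3.2 and Proposition 2.2(a) show that this supremum is the stated limit. The bounds on $\nu$ follow from Theorem 3.4(a) and Proposition 2.2(b). The remaining assertions follow from Theorems 3.1 and 3.3. □

When there are few equations, the upper and lower bounds nearly meet.

**Corollary 3.2.** *Suppose that $n\to\infty$, $m/n\to\alpha\in(0,1/4]$, $p\to\infty$ and $p=o(n)$. Then*
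$$\frac1n\ln V_p(m,n)=\frac\alpha2\ln\frac{2e}\alpha+O(\alpha^2)+o(1),$$
*with an absolute implied constant.*

*Proof.* Put $k=\lfloor m/2\rfloor$. The term $j=k$ in Theorem 3.4(b), together with Proposition 2.2, gives
$$\frac{(n-2m)^k}{k!}\le2^k\binom{\lfloor(n-m)/2\rfloor}{k}\le N(m,n-m)+1\le\frac{2n^k}{k!}.$$
Apply Stirling's formula and (4). □

*Remark 3.1.* Decision sets behave differently. With two opposite criteria, every feasible point is efficient, and $X$ may be the polar of a cyclic polytope. Thus two criteria permit $\varphi^{n+o(n)}$ efficient extreme decisions, and $\varphi>\nu$. For $m/n\to\alpha$, the corresponding exponent is $\alpha\ln(e/(2\alpha))+O(\alpha^2)$. As $\alpha\to0$, this is asymptotically twice the exponent in Corollary 3.2.

## 4. Proofs of the general theorems

We begin by turning a pair into a program.

**Lemma 4.1.** *For $p\ge2$, $V_p(b,a+b)\ge K_p(a,b)-1$.*

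*Proof.* Take a pair that attains $K_p(a,b)$. By Proposition 2.1, it has two distinct complementary sets $I_0$ and $I_1$. For $\varepsilon>0$, put
$$\eta=s(I_0)+\varepsilon s(I_1),\qquad X=\{x\in L\mid x\ge0,\ \langle\eta,x\rangle=1\}.$$
A nonnegative $x\in L$ with $\langle\eta,x\rangle=0$ vanishes on $I_0\cup I_1$, and so is zero. Hence $X$ is compact and contains a positive multiple of every $x(I)$. It is defined by $x\ge0$ and $b$ independent equations.

The vector
$$\psi=x(I_0)-\varepsilon\,\frac{\langle s(I_1),x(I_0)\rangle}{\langle s(I_0),x(I_1)\rangle}\,x(I_1)$$
lies in $L$ and satisfies $\langle\eta,\psi\rangle=0$. Every complementary $I\ne I_0$ has $\langle s(I),x(I_0)\rangle>0$. Fix $\varepsilon$ so small that $\langle s(I),\psi\rangle>0$ for all these $I$.

Let $\Lambda$ be the space of linear functionals on $L$ induced by vectors of $M$. Its dimension is at most $p+1$. Evaluation at $\psi$ shows that the classes of the vectors $s(I)$, $I\ne I_0$, lie in an open half-space of $\Lambda/\mathbf R\eta$. Being finite in number, they lie in the interior of a simplicial cone. Let $-c_1,\dots,-c_q\in M$ represent its generators, where $q\le p$. Take $c_1,\dots,c_q$ as the rows of $C$, with repetitions if $q<p$.

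For each complementary $I\ne I_0$ there is now a strictly positive $\lambda\in\mathbf R^p$ such that
$$\langle s(I),x\rangle=\text{constant}-\langle\lambda,Cx\rangle\qquad(x\in X).$$
The left side is nonnegative on $X$ and vanishes only at the multiple of $x(I)$. That point is therefore the unique maximizer of $\langle\lambda,Cx\rangle$ over $X$, and its image is an efficient extreme point of $Y$. Uniqueness also shows that different sets $I$ give different outcomes. □

In the other direction, a program yields a small number of pairs that account for all of its extreme outcomes.

**Lemma 4.2.** *For $2\le p\le n/2$, $V_p(m,n)\le\binom n{p-1}K_p(n-m,m)$.*

*Proof.* We bound the number of all vertices of $Y$. If $\dim X<p$, then $X$ has at most $\binom n{\dim X}\le\binom n{p-1}$ vertices, and we are done. So assume that $\dim X\ge p$.

Delete the variables that vanish on all of $X$, and then delete redundant equations. This increases none of $m$, $n$ and $n-m$. By monotonicity, we may thus assume that $X$ has a strictly positive point and that $n-m\ge p$. The rest of the proof does not use $p\le n/2$.

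Under small changes of $(A,d,C)$, the polytopes $X$ and $Y$ now vary continuously in the Hausdorff metric. Indeed, the row space of $A$ continues to contain a positive vector, which bounds $X$ uniformly. The strictly positive points are dense in $X$, and each can be corrected to satisfy the perturbed equations. A sufficiently small change therefore cannot decrease the number of vertices of $Y$. Hence we may assume that all maximal minors of $(A\ d)$ and of $\binom AC$ are nonzero.

Put
$$L=\{x\mid Ax\in\mathbf Rd\},\qquad M=\{A^\top q-C^\top\lambda\mid q\in\mathbf R^m,\ \lambda\in\mathbf R^p\}.$$
If $Ax=td$, then
$$\langle x,A^\top q-C^\top\lambda\rangle=t\langle d,q\rangle-\langle Cx,\lambda\rangle.$$
So the form on $L\times M$ has rank at most $p+1$.

For a set $J$ of $p-1$ indices, let $L_J$ and $M_J$ consist of the vectors of $L$ and $M$ that vanish on $J$, with the coordinates in $J$ deleted. By the assumption on minors, their dimensions are $n-m-p+2$ and $m+1$. They form an $(n-m-p+1,\,m)$-pair of rank at most $p+1$.

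For each vertex $y$ of $Y$, choose a vertex $x$ of $X$ with $Cx=y$. Its support $B$ has $m$ elements and determines $y$. Choose $\lambda\ne0$ such that $y$ maximizes $\langle\lambda,\cdot\rangle$ over $Y$. Linear programming duality gives a vector $A^\top q-C^\top\lambda$ in the pointed cone
$$\{s\in M\mid s\ge0,\ s_B=0\}.$$
This vector is nonzero because the rows of $A$ and $C$ are independent.

Let $s$ span an extreme ray of this cone. Since $\dim M=m+p$, the vector $s$ has at least $m+p-1$ zeros. By the assumption on minors, it has no more. Its zero set is thus a disjoint union $B\cup J$ with $|J|=p-1$. The vectors $x$ and $s$ show that the complement of $B\cup J$ is complementary for $(L_J,M_J)$.

Each of the $\binom n{p-1}$ sets $J$ therefore arises from at most $K_p(n-m-p+1,m)\le K_p(n-m,m)$ vertices of $Y$. □

*Proof of Theorem 3.1.* Combine Lemmas 4.1 and 4.2 with Proposition 2.1. □

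The next lemma adapts the projected deformed products of Ziegler [16] and of Sanyal and Ziegler [13]. In their constructions, the diagonal blocks of a triangular system control feasibility, while the blocks below the diagonal control which faces survive projection. We assign these two roles to the two players of an arbitrary game.

**Lemma 4.3.** *If an $(a,b)$-pair of any rank has $K\ge1$ complementary sets, then $K_{a+1}(ka,kb)\ge K^k$ for every $k\ge1$.*

*Proof.* Normalize all $x(I)$ and $s(I)$ to have coordinate sum $1$. Choose $g\in L$ with $\mathbf 1^\top g=1$. Let the $a$ columns of $P$ be a basis of $L\cap\mathbf 1^\perp$. Let the first $a-1$ columns of $W$ be a basis of $M^\perp$, and let its last column be $\mathbf 1$. Write $e$ for the last unit vector of $\mathbf R^a$.

For each complementary $I$, the square row submatrices $P_I$ and $W_I$ are nonsingular. Otherwise we would obtain a nonzero multiple of $x(I)$ or of $s(I)$ with coordinate sum zero. Also, $x(I)=g+Pw$ for some $w$, and $W^\top s(I)=e$.

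Let $\varepsilon>0$. Define $L'$ to consist of all $(x^1,\dots,x^k)$ with
$$x^j=tg+Pw^j+\varepsilon Ww^{j-1}\qquad(1\le j\le k),\tag{5}$$
where $t\in\mathbf R$, $w^1,\dots,w^k\in\mathbf R^a$ and $w^0=0$. Define $M'$ to consist of all $(s^1,\dots,s^k)$ with $s^j=\varepsilon^{-2j}z^j$, where $z^0=0$ and
$$W^\top z^j+\varepsilon P^\top z^{j-1}=\tau e\qquad(1\le j\le k)\tag{6}$$
for some $\tau\in\mathbf R$.

Choose complementary sets $I_1,\dots,I_k$. For given $t$, the equations $x^j_{I_j}=0$ form a block triangular system in $w^1,\dots,w^k$ with nonsingular diagonal blocks $P_{I_j}$. Likewise, for given $\tau$, system (6) has exactly one solution in which each $z^j$ vanishes off $I_j$.

At $t=\tau=1$ and $\varepsilon=0$, these solutions are $x^j=x(I_j)$ and $z^j=s(I_j)$. For small $\varepsilon>0$, their positive coordinates remain positive, simultaneously for all $K^k$ choices.

It follows that the parametrization (5) is injective, so $\dim L'=ka+1$. The left sides of (6) define a map onto $\mathbf R^{ka}$, so $\dim M'=kb+1$. Thus $(L',M')$ is a $(ka,kb)$-pair with at least $K^k$ complementary sets.

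It remains to bound the rank. Collecting the terms in each $w^j$ and using (6) gives
$$\begin{aligned}
\sum_{j=1}^k\langle x^j,s^j\rangle
&=t\sum_{j=1}^k\langle g,s^j\rangle+\sum_{j<k}\varepsilon^{-2j-1}\bigl\langle w^j,\ \varepsilon P^\top z^j+W^\top z^{j+1}\bigr\rangle+\langle w^k,P^\top s^k\rangle\\
&=t\sum_{j=1}^k\langle g,s^j\rangle+\tau\sum_{j<k}\varepsilon^{-2j-1}\langle w^j,e\rangle+\langle w^k,P^\top s^k\rangle .
\end{aligned}$$
The three terms have ranks at most $1$, $1$ and $a$. The pair therefore has rank at most $a+2$. □

*Proof of Theorem 3.2.* Apply Lemma 4.3 to the pair (1) of a nondegenerate game with $N(a,b)$ equilibria, and use Proposition 2.1. □

*Proof of Theorem 3.3.* The first inequality in (3) is part of Theorem 3.1. Suppose that the second fails for some $\varepsilon>0$, whatever $p$ and $n_0$ are chosen. Then for every $i$ there are $a_i,b_i$ with $n_i=a_i+b_i\ge i$ and
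$$N_i(a_i,b_i)<2^{-\varepsilon n_i}N(a_i,b_i).\tag{7}$$
Pass to a subsequence along which $a_i/n_i\to\alpha$ and $n_i^{-1}\log_2N(a_i,b_i)\to\kappa$. The left side of (7) is at least $1$, so $\kappa\ge\varepsilon$. Since $N(a,b)\le\binom{a+b}a$, it follows that $0<\alpha<1$.

Fix an index $j$ of the subsequence, and put $k_i=\min(\lfloor a_i/a_j\rfloor,\lfloor b_i/b_j\rfloor)$. For large $i$ we have $i\ge a_j$ and $k_i\ge1$. Theorem 3.2 and monotonicity then give
$$N_i(a_i,b_i)\ge N(a_j,b_j)^{k_i}.$$
Take logarithms, divide by $n_i$ and let $i\to\infty$. With (7), this yields
$$\kappa-\varepsilon\ \ge\ \min\Bigl(\frac{\alpha n_j}{a_j},\frac{(1-\alpha)n_j}{b_j}\Bigr)\,\frac{\log_2N(a_j,b_j)}{n_j}.$$
As $j\to\infty$, the right side tends to $\kappa$, a contradiction. This proves (3).

The lower bound in (4) follows from (3), Theorem 3.1 and monotonicity in the rank. The upper bound follows from Theorem 3.1, because $\binom n{p-1}=2^{o(n)}$ when $p=o(n)$. □

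## 5. An illustrative family of problems

We now prove Theorem 3.4. Fix integers $p\ge2$, $\ell\ge1$ and $1\le a<2\ell$, and numbers $\rho_1,\dots,\rho_\ell\in\mathbf Z+\frac12$. Put $\xi_i=\xi^i$, where $\xi$ is large. For $r\ge0$, define $g^r\in\mathbf R^{2\ell}$ by
$$g^r_{2i-1}=\xi_i^r,\qquad g^r_{2i}=(\rho_i-r)\xi_i^r\qquad(1\le i\le\ell).$$
Let
$$L=\operatorname{span}(g^0,\dots,g^a),\qquad M=\{g^{p+1},\dots,g^{p+a-1}\}^\perp.\tag{8}$$
Thus a vector of $L$ lists the values $f(\xi_i)$ and $\rho_if(\xi_i)-\xi_if'(\xi_i)$ for a polynomial $f$ of degree at most $a$. Only the coefficients of degrees $0,\dots,p$ contribute to the form on $L\times M$. Its rank is therefore at most $p+1$.

Write the incidence vector of an index set $I$ as $\ell$ *blocks* of two bits. Let $e_i$ be the number of ones in block $i$, and put
$$j_i=e_1+\dots+e_{i-1},\qquad D_i=\rho_i-j_i.$$
Call $I$ *admissible* if $|I|=a$, its incidence vector is a concatenation of the *words* $00$, $11$ and $10\,01$, and
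$$D_i>0\ \text{ at blocks }00,\qquad D_i<p+1\ \text{ at blocks }11,\qquad 1<D_i<p\ \text{ at blocks }01.\tag{9}$$

Up to the order within a block, these are the words used by von Stengel [14]. The new point is that (8) realizes them with bounded rank. Counting extreme rays through the dominant terms of widely separated powers also appears in [2].

**Lemma 5.1.** *Suppose that an admissible set exists. For all sufficiently large $\xi$, (8) is an $(a,2\ell-a)$-pair in which every admissible set is complementary.*

*Proof.* Fix an admissible $I$. We rescale each of the two systems in Definition 2.1 so that it has a limit as $\xi\to\infty$. It suffices to show that each limit, with one normalizing equation, is nonsingular and has a solution with the required strict signs.

*The system for $x(I)$.* Let $i(l)$ be the block that contains the $l$th element of $I$. Write
$$x=\sum_{r=0}^a\gamma_r\Bigl(\prod_{l=1}^r\xi_{i(l)}^{-1}\Bigr)g^r,\qquad\gamma_0=1.$$
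In block $i$, the unknown $\gamma_r$ carries the weight $\prod_{l\le r}(\xi_i/\xi_{i(l)})$. This weight is maximal exactly for $j_i\le r\le j_i+e_i$. For other $r$ it is smaller by a factor of at least $\xi$. After division by the maximal weight, the two coordinates of block $i$ tend to the linear forms
$$\sum_{h=0}^{e_i}\gamma_{j_i+h},\qquad\sum_{h=0}^{e_i}(D_i-h)\gamma_{j_i+h}.\tag{10}$$

The equations $x_I=0$ can now be solved uniquely, one block at a time. With $\gamma=\gamma_{j_i}$ and $D=D_i$, the result is as follows.

| Block | Values of (10) | $\gamma_{j_i+e_i}$ |
|---|---|---|
| $00$ | $(\gamma,\ D\gamma)$ | $\gamma$ |
| $11$ | $(0,\ 0)$ | $\gamma$ |
| $10$ | $(0,\ \gamma)$ | $-\gamma$ |
| $01$ | $(-\gamma/(D-1),\ 0)$ | $-D\gamma/(D-1)$ |

By (9) and induction, $\gamma$ is positive at the start of each word and negative in the middle of $10\,01$. Hence every coordinate outside $I$ has a positive limit.

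*The system for $s(I)$.* Call block $i$ *active* if $e_i>0$. Write the two coordinates of $s$ in an active block as $\mu_i(\sigma_i,\sigma_i')$, where entries outside $I$ are zero. Choose the scales $\mu_i>0$ so that
$$\mu_i\xi_i^{\,p+j_{i'}}=\mu_{i'}\xi_{i'}^{\,p+j_{i'}}$$
whenever $i<i'$ are consecutive active blocks. Put $\phi_i(r)=\sigma_i+(\rho_i-r)\sigma_i'$. The condition $s\in M$ then reads
$$\sum_{i\text{ active}}\mu_i\xi_i^r\phi_i(r)=0\qquad(p<r<p+a).\tag{11}$$

The ratio of the weights of consecutive active blocks in (11) is $(\xi_{i'}/\xi_i)^{r-p-j_{i'}}$. The maximal weight therefore occurs exactly at the active blocks with $j_i\le r-p\le j_i+e_i$. All other weights are smaller by a factor of at least $\xi$. After division by the maximal weight, the limit of (11) consists of the following equations:

- $\phi_i(p+j_i+1)=0$ for each block $11$;
- $\phi_{i'}(p+j_{i'})=-\phi_i(p+j_i+e_i)$ for consecutive active blocks $i<i'$.

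Normalize by requiring $\phi_i(p)=1$ at the first active block. These equations can again be solved uniquely, one block at a time. With $u=\phi_i(p+j_i)$ and $D=D_i$, we obtain the following.

| Block | $(\sigma_i,\sigma_i')$ | Next value of $u$ |
|---|---|---|
| $11$ | $((p+1-D)u,\ u)$ | $u$ |
| $10$ | $(u,\ 0)$ | $-u$ |
| $01$ | $(0,\ -u/(p-D))$ | $-(p+1-D)u/(p-D)$ |

By (9) and induction, $u$ is positive at the start of each word $11$ or $10\,01$, and negative in the middle of $10\,01$. Hence every coordinate in $I$ has a positive limit.

For large $\xi$, conditions (a) and (b) of Definition 2.1 follow. The first system also shows that $g^0,\dots,g^a$ are independent, and the second shows that $g^{p+1},\dots,g^{p+a-1}$ are independent. So $L$ and $M$ have the required dimensions. There are finitely many admissible sets, so one threshold for $\xi$ serves them all. □

*Proof of Theorem 3.4.* (a) Let $p$ and $\ell$ be even, and take
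$$a=\ell,\qquad\rho_i=2\lceil i/2\rceil+\tfrac12.$$
Encode a closed walk of length $\ell$ from vertex $2$ of $\Gamma_p$ as follows. A step from $v$ to $v+1$ along the path is $00$, and a step from $v$ to $v-1$ is $11$. A step to an attached leaf is $10$, and the return step is $01$.

Before step $i$, the walk is at the path vertex $v_i=i+1-j_i$ or at the leaf attached to it. Since the walk is closed, its code has exactly $\ell$ ones. Moreover, $D_i=v_i+\frac12$ for odd $i$, and $D_i=v_i-\frac12$ for even $i$. We check (9) in two cases.

*Case 1. The walk is on the path before step $i$.* Then $j_i$ is even and $0\le v_i\le p+1$. So $v_i$ is even for odd $i$ and odd for even $i$. Hence $\frac12\le D_i\le p+\frac12$.

*Case 2. The walk is at an attached leaf before step $i$.* Then $j_i$ is odd and $1\le v_i\le p$. So $v_i$ has the parity of $i$. Hence $\frac32\le D_i\le p-\frac12$.

Thus distinct closed walks give distinct admissible sets. By Lemma 5.1, $K_p(\ell,\ell)$ is at least the number of these walks. Since $\ell$ is even, the spectral theorem bounds this number below by $\theta^2\lambda_p^\ell$, where $\theta>0$ is the entry at vertex $2$ of the unit Perron vector. Propositions 2.1 and 2.2(a) and Theorem 3.1 now give both inequalities, for all $\ell$ and $n$, after the constant is adjusted.

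For $p=4$, scale the symmetric Perron vector to equal $1$ at vertex $1$. It then equals $\lambda-2/\lambda$ at vertices $2$ and $3$. The eigenvalue equation at vertex $2$ is
$$(\lambda-2/\lambda)(\lambda-1-1/\lambda)=1,$$
which is equivalent to $(\lambda-1)(\lambda^3-4\lambda-2)=0$. Since $\lambda_4>1$, it is the unique positive root of the cubic.

For general $p$, deleting the vertices $0$ and $p+1$ leaves a path on $p$ vertices with one leaf at each. The largest eigenvalue $\lambda$ of this subgraph satisfies $\lambda-1/\lambda=2\cos(\pi/(p+1))$. Hence $\lambda_p\ge1+\sqrt2-O(p^{-2})$.

(b) Apply Lemma 5.1 with $a+b$ blocks, index sets of size $2a$, $p=2a+1$ and all $\rho_i=2a+\frac12$. Then (9) holds for every concatenation of the three words that has $2a$ ones. These concatenations correspond to lattice paths from $(0,0)$ to $(a,b)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Their number is the Delannoy number $\sum_j2^j\binom aj\binom bj$. Now apply Proposition 2.1. □

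*Remark 5.1.* For $p=4$ and $\ell=2,4,6,8,10$, the numbers of closed walks are $3$, $13$, $61$, $293$ and $1421$. Hence some problem with four criteria, $16$ variables and $8$ equations has at least $292$ efficient extreme outcomes. A deformed cube of the same size has only $256$ vertices.

## 6. Concluding remarks

Having few criteria does make the efficient outcome set exponentially smaller, in the worst case, than the efficient decision set. The saving is exponentially less than the classical examples would suggest, and a bounded number of criteria already comes arbitrarily close to the growth rate $\nu$. Any improvement of the exponential bounds for bimatrix games now transfers to outcome sets, and conversely. Theorem 3.3 also answers the question of Kannan and Theobald on the exponential scale: the growth rates for fixed rank converge to the unrestricted rate.

Two questions remain open. We have not determined $\nu$ within the interval of Corollary 3.1. Nor have we decided whether two or three criteria can exceed the base $\sqrt2$. By Theorem 3.1, the bicriteria question, which governs the number of iterations of OUTSET, is equivalent to the same question for the equilibria of games of rank one.
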